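# FROM TWO-ARMED CONTEXTUAL BANDITS TO RL: A CONSTANT-FACTOR STATISTICAL REDUCTION FOR SECOND-ORDER REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order bounds for contextual bandits and horizon-free bounds for model-based reinforcement learning (RL) have been proved side by side, one structural assumption at a time. We show that the first kind of bound implies the second for every model class. Let $\mathcal P$ be any class of time-homogeneous kernels, with countably many states and finitely many actions, that contains the true kernel. It induces a two-armed contextual bandit: one arm pays a given function of a sampled next state, and the other pays a given constant. Suppose that over $(KH)^3$ rounds some algorithm has expected regret at most the expected total variance plus $B\ge1$. Then $K$ episodes of horizon $H$, with known rewards and optimal values in $[0,1]$, can be learned with expected regret $O\big(\sqrt{B\,\mathbb E\mathrm{Var}_K^*}+B\big)$, where $\mathrm{Var}_K^*$ is the total variance of the optimal value functions. The constant is universal, so the bound is horizon-free whenever $B$ is polylogarithmic in the number of rounds. A converse holds when tasks may change between episodes. We prove similar reductions for average-reward RL with bounded bias span, and for models that predict only expected values. The reductions are statistical and are not computationally efficient.

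## 1 INTRODUCTION

Jiang & Agarwal (2018) asked whether a long planning horizon makes RL harder than contextual bandits. For model-based RL with function approximation, the answers follow a common pattern. One designs a variance-adaptive bandit algorithm, opens up its analysis, and rebuilds it inside value iteration. Zhao et al. (2023) did this for linear classes. The recent paper on multi-level regression (Anonymous, n.d.; "MLR" below) did it for classes with bounded Eluder dimension and covering number. In both cases the bandit bound and the RL bound have the same leading coefficient.

These works compare two upper bounds derived from one assumption. They leave open whether the two problems themselves are related, and there are reasons to doubt it. A bandit algorithm need not be optimistic or keep any confidence set. It learns after every round, whereas an RL agent commits to a plan for $H$ steps. Moreover, two-armed contextual bandits have $O(\sqrt{T\log|\mathcal P|})$ regret for every finite class (Foster & Rakhlin, 2020), including classes on which RL needs order $|\mathcal P|$ episodes. This leads to the following question.

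*Does a second-order bandit bound, by itself, imply the same bound for RL at every horizon?*

We show that it does, in expectation and up to a universal constant, when the bandit bound holds over polynomially many rounds. Throughout, states are countable, actions are finite, rewards are known, and the class is realizable. Our contributions are as follows.

- **Second-order regret forces uncertainty quantification.** From any algorithm for the two-armed bandit induced by $\mathcal P$, we extract valid confidence sets for the kernel. Their expected total squared Hellinger diameter is $O(B)$, where $B$ bounds the excess of regret over variance. Conversely, such sets give such an algorithm (Theorem 4.1, Corollary 4.2).

- **A constant-factor reduction.** For optimal values in $[0,1]$, we obtain expected episodic regret $O(\sqrt{B\,\mathbb E\mathrm{Var}^*_K}+B)$, with $B$ taken at $(KH)^3$ rounds (Theorem 5.1). A bandit guarantee that is linear in the variance thus yields a square-root guarantee, for any number of actions and any horizon. With a tuned algorithm, $(KH)^2$ rounds suffice, and this exponent is optimal.

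- **Beyond episodes and beyond full models.** We give a corresponding reduction for average-reward RL with bounded bias span (Theorem 5.3). A separate argument treats models that predict only the means of their own value functions, given a bandit algorithm that tolerates arbitrary bounded noise (Theorem 5.4).

Table 1: Second-order bounds for model-based RL. Var denotes the total variance used in each result. Our bounds are in expectation. The quantity $B$ is defined in (3.1), $D$ is the coefficient of a mean-only bandit bound, and both are taken at polynomially many rounds.

| Algorithm | Model class | Regret bound | Efficient |
|---|---|---|---|
| UCRL-AVE (Zhao et al., 2023) | Linear mixture | $\widetilde O(d\sqrt{\mathrm{Var}}+d^2)$ | Yes |
| O-MBRL (Wang et al., 2025) | Eluder dimension of $\mathcal P$ | $\widetilde O(\sqrt{d_{\mathcal P}\log N_{\mathcal P}\mathrm{Var}}+d_{\mathcal P}\log N_{\mathcal P})$ | No |
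| ML-VTR (MLR) | Eluder dimension of $\mathcal F$ | $\widetilde O(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\mathrm{Var}}+d_{\mathcal F}\log N_{\mathcal F})$ | With oracles |
| Theorem 5.1 | Any | $O(\sqrt{B\,\mathrm{Var}}+B)$ | No |
| Theorem 5.3 (average reward) | Any with bias span at most $\mathsf{sp}$ | $O(\sqrt{B\,\mathrm{Var}}+\mathsf{sp}\,B)$ | No |
| Theorem 5.4 | Any mean-only class | $O(\sqrt{D\,\mathrm{Var}}+D)$ | No |

**Notations** For a distribution $p$ and a function $u$, write $pu=\sum_y p(y)u(y)$. Let $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The triangular discrimination is $\Delta(p,q)=\sum_y (p(y)-q(y))^2/(p(y)+q(y))$, with $0/0=0$. It satisfies $2\mathsf H^2\le\Delta\le4\mathsf H^2$ and $\Delta\le2$, where $\mathsf H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. The letter $C$ denotes universal constants, and $C_0=2^{14}$.

## 2 RELATED WORK

**Second-Order and Horizon-Free Regret** Horizon-free bounds are known for tabular MDPs (Wang et al., 2020; Zhang et al., 2021; Zhou et al., 2026), linear mixture MDPs (Zhou & Gu, 2022; Zhao et al., 2023), and classes of bounded Eluder dimension (Huang et al., 2024; Wang et al., 2025; MLR). Zamir et al. (2026) prove variance-dependent bounds for tabular average-reward problems. A recent preprint (arXiv:2612.21737) separates tabular RL from tabular contextual bandits. Our comparison is with a different bandit, whose context includes a value function, as in value-targeted regression (Ayoub et al., 2020).

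Jia et al. (2024) construct classes on which second-order bandit regret must depend on the Eluder dimension. Their construction sets an unknown arm against a known one, as in apple tasting (Helmbold et al., 2000). We use this device to extract information from an arbitrary algorithm on an arbitrary class.

**Reductions and Tools** The KWIK framework (Li et al., 2011) reduces RL to prediction with abstention, with losses polynomial in the horizon. Abernethy et al. (2013) reduce bandits to KWIK learning. Our first step goes in the opposite direction. Kash et al. (2024) reduce tabular discounted MDPs to slowly changing adversarial bandit algorithms. We need no stability assumption on the algorithm.

Three ingredients have known precedents. Triangular discrimination was used for instance-dependent bounds by Foster & Krishnamurthy (2021) and Wang et al. (2024). Ramdas et al. (2020) turn the future error of a sequential procedure into a martingale. Optimism with a statistical penalty goes back to Kumar & Becker (1982).

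## 3 PRELIMINARIES

Let $\mathcal S$ be countable and $\mathcal A$ finite. A model $P$ maps each $z=(s,a)$ to a distribution $P(z)$ on $\mathcal S$.

**Assumption 3.1** (Realizability). The true model $P_*$ belongs to a known class $\mathcal P$.

Adversaries may know $P_*$ and adapt to the past. All random choices have countable support, so no measurability issue arises. We identify a randomized algorithm with its action probabilities given its transcript.

**The Induced Two-Armed Bandit** In each of $T$ rounds, the adversary shows a context $(z,V,v)$ with $V:\mathcal S\to[0,1]$ and $v\in[0,1]$. The learner has two options:

- *pull*: observe $y\sim P_*(z)$ and earn $V(y)$;
- *pass*: observe nothing and earn $v$.

Let $\mathrm{Reg}$ be the sum over rounds of the larger mean minus the chosen mean. Let $\Lambda$ be the sum of $\mathrm{Var}_{P_*(z)}(V)$ over the pulls. Define

$$B_{\mathcal P}(T)=1+\inf_{\text{algorithm}}\ \sup_{P_*\in\mathcal P,\ \text{adversary}}\mathbb E[\mathrm{Reg}-\Lambda].\tag{3.1}$$

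Rounds with $V\equiv v$ contribute nothing, so any interaction can be padded to length $T$. Hence $B_{\mathcal P}$ is nondecreasing and at least $1$. A guarantee $\mathbb E\mathrm{Reg}\le\sqrt{D\,\mathbb E\Lambda}+D$ with $D\ge1$ implies $B_{\mathcal P}(T)\le3D$.

**Episodic MDPs** Before episode $k\le K$, the adversary announces a *task*. It consists of an initial state $s_1^k$, rewards $r_h(s,a,s')\in[0,1]$, and nonempty admissible action sets $\mathcal A_h(s)\subseteq\mathcal A\cup\{\bot\}$ for $h\le H$. The idle action $\bot$ leaves the state unchanged. Fixed rewards with $\mathcal A_h(s)=\mathcal A$ give the protocol of MLR.

Let $V^P_h$ be the optimal value of the current task under $P$, with $V^P_{H+1}=0$, and let $V^*=V^{P_*}$. Let $V^\pi$ be the true value of a policy $\pi$.

**Assumption 3.2.** In every task, $V^P_h(s)\le1$ for all $P\in\mathcal P$, $h$ and $s$.

With $z_h^k=(s_h^k,a_h^k)$, set

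$$\mathrm{Regret}(K)=\sum_{k}\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{Var}^*_K=\sum_{k,h}\mathrm{Var}_{P_*(z_h^k)}\big(r_h(z_h^k,\cdot)+V^*_{h+1}\big).$$

## 4 FROM CONTEXTUAL BANDITS TO CONFIDENCE SETS

Consider a stream of at most $n$ adaptively chosen queries $z_t$, each followed by an outcome $y_t\sim P_*(z_t)$. Fix an integer $M\ge n$, let $B=B_{\mathcal P}(nM)$, and let $\mathcal B$ be an algorithm with $\mathbb E[\mathrm{Reg}-\Lambda]\le B$ over $nM$ rounds. We use $\mathcal B$ to measure the evidence against each model.

### 4.1 ALGORITHM DESCRIPTION

**Offers** To *offer* $(z,V,v)$ is to show this context to $\mathcal B$ until it pulls, for at most $M$ rounds. The offer is *accepted* if $\mathcal B$ pulls, and *refused* otherwise. An offer uses at most one real sample, while a wrong refusal is charged $M$ times.

For a transcript $\tau$ of at most $n$ offers, define

$$\Psi_\tau(P)=1+\sup\ \mathbb E^P[\text{future regret}-\text{future variance}\mid\tau].\tag{4.1}$$

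The supremum is over adaptive continuations of $\tau$ to at most $n$ offers in total, with future outcomes drawn from $P$. The empty continuation is allowed. Thus $\Psi_\tau\ge1$ and $\Psi_\varnothing\le2B$.

**Pricing** If $\Psi_\tau(P)$ is small, then $\mathcal B$ must tend to accept offers that are favorable under $P$. Two such models that disagree at $z_t$ let us sell $\mathcal B$ either side of a bet, at prices that cannot both be fair.

---

**Algorithm 1** PRICE (step $t$, with query $z_t$ and transcript $\tau_t$, where $\tau_1=\varnothing$)

1. Let $m(P)=\Psi_{\tau_t}(P)/M$ and $g_t=\sup_{P,P'}\big[\Delta(P(z_t),P'(z_t))-384(m(P)+m(P'))\big]^+$.
2. If $g_t=0$, set $\tau_{t+1}=\tau_t$ and return.
3. Choose $P,P'$ for which the bracket is at least $g_t/2$. Let $p=P(z_t)$, $p'=P'(z_t)$ and $u=(p-p')/(p+p')$.
4. With probability $1/2$, take $V=\frac12+\frac u{96}$ and $v=pV-2m(P)$. Otherwise take $V=\frac12-\frac u{96}$ and $v=p'V-2m(P')$.
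5. Offer $(z_t,V,v)$, reporting the outcome $y_t$ if it is accepted. Let $\tau_{t+1}$ be the extended transcript.

---

The *evidence* against $P$ before step $t$ is

$$e_t(P)=\Big(1+\frac1{2M}\Big)^{1-t}\,\frac{\Psi_{\tau_t}(P)}{2B}.$$

**Computational Complexity** Evaluating (4.1) requires a search over future interactions with $\mathcal B$, and Line 1 optimizes over $\mathcal P$. We make no claim about running time.

### 4.2 WIDTH BOUND

Let $\mathbb E^P_t$ denote expectation over step $t$, given the past and $z_t$, when $y_t\sim P(z_t)$. Write $\mathbb E_t=\mathbb E_t^{P_*}$.

**Theorem 4.1.** Let $\theta=C_0B/M$. Then $e_1\le1$, and after any history, for all $P,P'\in\mathcal P$,

$$\mathbb E^P_t[e_{t+1}(P)]\le e_t(P)-\frac{g_t}{C_0B},\tag{4.2}$$

$$\Delta(P(z_t),P'(z_t))\le g_t+\theta\big(e_t(P)+e_t(P')\big).\tag{4.3}$$

In particular, $\xi_t=g_t+\theta e_t(P_*)$ satisfies $\mathbb E\sum_t\xi_t\le2C_0B$.

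*Proof.* See Section 4.3 for a sketch and Section A for the details. □

Consider procedures that output a set $\mathcal C_t\subseteq\mathcal P$ before each query. Call one *$\alpha$-valid* if, for every $P_*$ and every stream, $P_*$ lies in all the sets with probability at least $1-\alpha$. Let $\mathrm{Wid}_{\mathcal P}(n,\alpha)$ be the infimum, over such procedures, of the worst-case value of

$$\mathbb E\sum_{t}\sup_{P,P'\in\mathcal C_t}\Delta(P(z_t),P'(z_t)),$$

where an empty set contributes zero. This quantity involves no rewards and no decisions.

**Corollary 4.2** (Characterization). For every $\mathcal P$,

$$\mathrm{Wid}_{\mathcal P}(n,\alpha)\le3C_0B_{\mathcal P}(n\lceil n/\alpha\rceil)\quad\text{and}\quad B_{\mathcal P}(n)\le2+2\,\mathrm{Wid}_{\mathcal P}(n,1/n).$$

The definitions and results of this section apply to kernels with any countable output space.

**Corollary 4.3** (Additivity). Suppose the next state has $J$ conditionally independent coordinates, with the kernel of coordinate $j$ ranging over $\mathcal P_j$. Then $B_{\mathcal P}(T)\le C\sum_jB_{\mathcal P_j}(JT^3)$.

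**Corollary 4.4** (The Eluder dimension is necessary). Let $\epsilon\in(0,1]$. Suppose that $P_0,\dots,P_\ell\in\mathcal P$ and $z_1,\dots,z_\ell$ satisfy, for every $i\ge1$,

$$\mathsf H^2(P_i(z_i),P_0(z_i))>\epsilon\ge\sum_{j<i}\mathsf H^2(P_i(z_j),P_0(z_j)).$$

Then $\ell\le C\,B_{\mathcal P}(\ell^2\lceil1/\epsilon\rceil^2)$.

*Proof of the corollaries.* See Section B. □

Corollary 4.4 concerns the sequences that define the Eluder dimension of Wang et al. (2025). Covering numbers, in contrast, are not necessary. Take deterministic dynamics $s'=\langle\vartheta,\varphi(s,a)\rangle$ with known nonzero rational features and unknown $\vartheta\in\mathbb Q^d$. The covering number in total variation is infinite. The models consistent with the data disagree on at most $d$ queries, so $B_{\mathcal P}(T)\le4d+2$ for all $T$.

### 4.3 PROOF SKETCH

The discount $2m(P)$ makes $\mathcal B$ accept with probability at least $1/2$. For a bet of size $b$, the overpayments on its two sides sum to order $b\,\Delta(p,p')$, whichever model is true. Since the pair was chosen nearly as far apart as possible, the variance of the bet is of order $b^2\Delta(p,p')$, plus a small penalty term. For a small constant $b$, regret exceeds variance. Each disagreement therefore uses up part of the budget $B$.

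## 5 FROM CONFIDENCE SETS TO REINFORCEMENT LEARNING

### 5.1 ALGORITHM DESCRIPTION

Let $n=KH$, and pass every transition to PRICE. Idle steps have $g_t=0$.

---

**Algorithm 2** PRICED-OPTIMISM (parameters $M$ and $\beta$, with $\lambda=12\theta H$)

For each episode $k$, starting at time $t$:

1. Choose $\widehat P$ that maximizes $V_1^P(s_1^k)-\beta\lambda e_t(P)$ over $\mathcal P$, to within $1/K$.
2. Follow the greedy policy of $V^{\widehat P}$ for the whole episode.
3. Run PRICE on each transition.

---

The difficulty is that (4.3) uses the current evidence, while $\widehat P$ was chosen at the start of the episode. An arbitrary bandit algorithm might discard $\widehat P$ after one step and pay nothing for the remaining $H-1$ steps.

Inequality (4.2) rules this out. The evidence against $\widehat P$ would be a supermartingale if $\widehat P$ were true. It can therefore become large with substantial probability only if the data distinguish $\widehat P$ from $P_*$, and (4.3) charges that difference to $\mathcal B$.

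### 5.2 REGRET BOUND

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, let $n=KH\ge2$.

(a) With $M=n^2$, $\beta=14n$ and $B=B_{\mathcal P}(n^3)$, Algorithm 2 satisfies

$$\mathbb E\,\mathrm{Regret}(K)\le C\Big(\sqrt{B\,\mathbb E\mathrm{Var}^*_K}+B\Big).$$

(b) For any $\eta\in(0,1/2]$, with $M=n$ and $\beta=7/\eta$, it satisfies

$$\mathbb E\,\mathrm{Regret}(K)\le\eta\,\mathbb E\mathrm{Var}^*_K+C\,B_{\mathcal P}(n^2)/\eta.$$

*Proof.* The argument combines the stability property above with a quadratic potential for the value error. See Section C.3. □

Let $D_{\mathcal P}(K,H)$ be the infimum of the $D\ge1$ for which some algorithm guarantees $\mathbb E\,\mathrm{Regret}(K)\le\sqrt{D\,\mathbb E\mathrm{Var}^*_K}+D$ for all models and task sequences.

**Proposition 5.2** (Tightness).

(a) For every $\mathcal P$ and $KH\ge2$, we have $\ \tfrac13B_{\mathcal P}(K)\le D_{\mathcal P}(K,H)\le C\,B_{\mathcal P}((KH)^3)$.

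(b) In Theorem 5.1(b), $n^2$ cannot be replaced by any function that is $o(n^2)$.

*Proof.* See Section C.4. □

Thus, if $B_{\mathcal P}(T)=\Theta(d\log^aT)$ for a fixed $a$, and $H$ is at most polynomial in $K$, the two complexities agree up to constants. The lower bound uses changing tasks. A single fixed task can be easier than the induced bandit.

Known bandit bounds now transfer without reopening their proofs. We take failure probability $1/T$ and apply Jensen's inequality.

- The regret $\widetilde O(d\sqrt\Lambda+d)$ of Zhao et al. (2023) gives $B_{\mathcal P}=\widetilde O(d^2)$ for linear mixtures with bounded features and parameter.
- Theorem 4.2 of MLR gives $B_{\mathcal P}=\widetilde O(d_{\mathcal F}\log N_{\mathcal F})$ for $\mathcal F=\{(z,V)\mapsto P(z)V\}$. Its second-moment class is $\{(z,V)\mapsto P(z)V^2\}$, and its constant is $c_v=2$.

In expectation, the RL rates of both papers therefore follow from their bandit rates. By Corollary 4.3, $J$ independent linear-mixture factors of dimension $d$ have $B_{\mathcal P}=\widetilde O(Jd^2)$.

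### 5.3 AVERAGE REWARD

Consider one trajectory of $n$ steps without resets, with known rewards $r(s,a)\in[0,1]$.

**Theorem 5.3.** Let Assumption 3.1 hold and let $\mathsf{sp}\ge1$. Suppose that every $P\in\mathcal P$ has a gain $\rho_P$ and a bias $V^P:\mathcal S\to[0,\mathsf{sp}]$ with

$$\rho_P+V^P(s)=\max_a\{r(s,a)+P(s,a)V^P\}\quad\text{for all }s.$$

Let $B=B_{\mathcal P}(n^5)$. Some algorithm changes its policy at most $CB$ times in expectation and satisfies

$$\mathbb E\sum_{t\le n}\big(\rho_{P_*}-r(z_t)\big)\le C\Big(\sqrt{B\,\mathbb E\textstyle\sum_{t\le n}\mathrm{Var}_{P_*(z_t)}(V^{P_*})}+\mathsf{sp}\,B\Big).$$

*Proof.* See Section C.5. □

### 5.4 MODELS OF THE MEAN ONLY

Assumption 3.1, which MLR also makes, requires a correct model of the whole next-state distribution. We now drop it. Fix rewards $r_h(s,a)\ge0$ with $V^*_h\le1$, and allow arbitrary initial states. Let $\mathcal V$ be a set of functions $\mathcal S\to[0,1]$, and let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\times\mathcal V\to[0,1]$. Put $V^f_{H+1}=0$ and

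$$V_h^f(s)=\min\Big\{1,\ \max_a\big[r_h(s,a)+f(s,a,V^f_{h+1})\big]\Big\}.$$

Assume that all $V^f_h$ lie in $\mathcal V$, and that some $f_*\in\mathcal F$ has $f_*(z,V)=P_*(z)V$ for all $z$ and all $V\in\mathcal V$. Nothing is assumed about second moments.

In the *mean-only bandit* for $\mathcal F$, a context is a pair $(x,v)$ with $x=(z,V)$ and $v\in[-4,5]$. Passing pays $v$. Pulling reveals only a reward in $[-4,5]$, whose law the adversary chooses subject to having mean $f(x)$.

**Theorem 5.4.** In this setting, let $D_1,D_2\ge1$. Suppose that some algorithm for the mean-only bandit has $\mathbb E\mathrm{Reg}\le\sqrt{D_1\mathbb E\Lambda}+D_2$ over $(KH)^4$ rounds, for every $f\in\mathcal F$ and every adversary. Then some RL algorithm satisfies

$$\mathbb E\,\mathrm{Regret}(K)\le C\Big(\sqrt{D_1\,\mathbb E\mathrm{Var}^*_K}+D_1+D_2\Big).$$

*Proof.* See Section C.6. □

For finite $\mathcal F$ and bounded rewards, Pacchiano (2025) proves bandit regret $\widetilde O(d_{\mathcal F}\sqrt{\Lambda\log|\mathcal F|}+d_{\mathcal F}\log|\mathcal F|)$ with high probability. Theorem 5.4 then applies with $D_1=\widetilde O(d_{\mathcal F}^2\log|\mathcal F|)$.

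## 6 CONCLUSION

For every realizable model class, a second-order guarantee for the induced two-armed bandit over polynomially many rounds gives the same expected guarantee for RL, up to a universal constant. The reason is that such a guarantee already contains valid confidence sets, and these sets cannot change without information. It remains open when the reduction can be made computationally efficient.

## REFERENCES

Abernethy, Amin, Draief, Kearns. Large-scale bandit problems and KWIK learning. ICML, 2013.

Anonymous. Multi-level regression for nonlinear contextual bandits and RL: Second-order and horizon-free regret bounds. Manuscript.

arXiv:2612.21737. Horizon-free tabular reinforcement learning is harder than contextual bandits. 2026.

Ayoub, Jia, Szepesvári, Wang, Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

Foster, Krishnamurthy. Efficient first-order contextual bandits. NeurIPS, 2021.

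Foster, Rakhlin. Beyond UCB. ICML, 2020.

Helmbold, Littlestone, Long. Apple tasting. Information and Computation, 2000.

Huang, Zhong, Wang, Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. AISTATS, 2024.

Jia, Qian, Rakhlin, Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.

Jiang, Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.

Kash, Reyzin, Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. ALT, 2024.

Kumar, Becker. A new family of optimal adaptive controllers for Markov chains. IEEE Transactions on Automatic Control, 1982.

Li, Littman, Walsh, Strehl. Knows what it knows. Machine Learning, 2011.

Pacchiano. Second order bounds for contextual bandits with function approximation. ICLR, 2025.

Ramdas, Ruf, Larsson, Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. Preprint, 2020.

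K. Wang, Oertell, Agarwal, Kallus, Sun. More benefits of being distributional. ICML, 2024.

R. Wang, Du, Yang, Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

Z. Wang, Zhou, Lui, Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.

Zamir, Zurek, Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Zhang, Ji, Du. Is reinforcement learning more difficult than bandits? COLT, 2021.

Zhao, He, Zhou, Zhang, Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT, 2023.

D. Zhou, Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.

R. Zhou, Zhang, Fazel, Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

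## A PROOF OF THEOREM 4.1

Let $\tau$ contain fewer than $n$ offers. Any offer may be followed by a nearly optimal continuation in (4.1). So, for every model $Q\in\mathcal P$,

$$\Psi_\tau(Q)\ge\mathbb E^Q[\text{regret of the offer}-\text{variance of the offer}+\Psi_{\tau'}(Q)],\tag{A.1}$$

where $\tau'$ is the extended transcript. Suppose $g_t>0$ and use the notation of Algorithm 1. Put $b=1/96$ and $d=\Delta(p,p')$. Then

$$(p-p')u=(p+p')u^2=d,\qquad g_t\le2d,\qquad 384\,(m(P)+m(P'))\le d.\tag{A.2}$$

Since $d\le2$, both possible contexts have $V$ and $v$ in $[0,1]$.

**Acceptance** No outcome is revealed before a pull, so the probability $q$ of refusing an offer does not depend on the model. Under $P$, refusing the first offer costs regret $2Mm(P)=2\Psi_\tau(P)$, and accepting it adds variance at most $1/4$. By (A.1),

$$\Psi_\tau(P)\ge2q\,\Psi_\tau(P)-\tfrac14+1.$$

Hence $q\le1/2$. The same argument under $P'$ applies to the second offer.

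**Regret** Fix any $Q\in\mathcal P$ and write $\bar p=Q(z_t)$. An accepted offer has regret $(v-\bar pV)^+$. The values of $v-\bar pV$ for the two offers add up to

$$b(p-\bar p)u-b(p'-\bar p)u-2m(P)-2m(P')\ge bd-\frac d{192}=\frac{bd}2.$$

Each offer is made and accepted with probability at least $1/4$. The expected regret under $Q$ is therefore at least $bd/8$.

**Variance** By Lemma D.1, the definition of $g_t$, and (A.2),

$$\bar pu^2\le3pu^2+\Delta(p,\bar p)\le3d+g_t+384\,(m(P)+m(Q))\le6d+384\,m(Q).$$

Either offer thus has variance at most $b^2\bar pu^2\le bd/16+m(Q)/2$.

**Conclusion** Substitute both estimates into (A.1), and use $d\ge g_t/2$:

$$\mathbb E^Q_t[\Psi_{\tau_{t+1}}(Q)]\le\Big(1+\frac1{2M}\Big)\Psi_{\tau_t}(Q)-\frac{g_t}{3072}.$$

This also holds when $g_t=0$. Since $(1+\frac1{2M})^n\le2$, multiplying by $(1+\frac1{2M})^{-t}/(2B)$ proves (4.2).

Next, $384\,m(P)\le1536\,B\,e_t(P)/M\le\theta e_t(P)$ for every $P$. So (4.3) follows from the definition of $g_t$.

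Finally, $\Psi_\varnothing\le2B$ gives $e_1\le1$. Summing (4.2) under $P_*$ gives $\mathbb E\sum_tg_t\le C_0B$ and $\mathbb Ee_t(P_*)\le1$. Since $n\theta\le C_0B$, the bound on $\sum_t\xi_t$ follows. □

## B PROOFS OF THE COROLLARIES

*Proof of Corollary 4.2.* Take $M=\lceil n/\alpha\rceil$ and $\mathcal C_t=\{P:e_t(P)\le1/\alpha\}$. By (4.2) and the maximal inequality for nonnegative supermartingales, these sets are $\alpha$-valid. By (4.3), their expected total diameter is at most $C_0B+2n\theta/\alpha\le3C_0B$.

Conversely, run a $(1/n)$-valid procedure on the pulled rounds, and pull exactly when some $P$ in the current set has $P(z)V>v$. Suppose $P_*$ is in the set. Then a pass has no regret. A pull with variance $\sigma^2$ and diameter $d$ has regret at most $2\sqrt{d\sigma^2}+d\le\sigma^2+2d$, by Lemma D.1. Failure of validity adds at most $1$ to the expected regret. □

*Proof of Corollary 4.3.* Run a $1/(JT)$-valid procedure on each coordinate and take the product of the sets. The result is $(1/T)$-valid. Since $\mathsf H^2$ is subadditive over products, $\Delta(\otimes p_j,\otimes q_j)\le2\sum_j\Delta(p_j,q_j)$. Hence $\mathrm{Wid}_{\mathcal P}(T,1/T)\le2\sum_j\mathrm{Wid}_{\mathcal P_j}(T,1/(JT))$. Now apply both parts of Corollary 4.2. □

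*Proof of Corollary 4.4.* Let $k=\lceil1/\epsilon\rceil\le2/\epsilon$, let $M=n=\ell k$, and let $P_*=P_0$. For $i=1,\dots,\ell$, independently with probability $1/400$, query $z_i$ a total of $k$ times. Call these queries block $i$.

Fix $i$ and condition on block $i$ being present. Put $\psi_t=\min\{1,e_t(P_i)/10\}$ and $d_i=\Delta(P_i(z_i),P_0(z_i))>2\epsilon$. Over the earlier blocks, the expected sum of the discriminations between $P_i$ and $P_0$ is at most $4k\epsilon/400\le1/50$.

Call the $j$-th query of block $i$ *early* if $(j-1)d_i\le1/50$. By Lemma D.2, just before an early query,

$$\Pr[\psi_t=1]\le\tfrac2{10}+6\cdot\tfrac2{50}<\tfrac12.$$

When $\psi_t<1$, inequality (4.3) gives $d_i\le\xi_t+10\theta$. Since $kd_i>2$, the sum of $d_i$ over the early queries is at least $1/50$. Summing over $i$,

$$\frac{\ell}{400\cdot2\cdot50}\le\mathbb E\sum_t(\xi_t+10\theta)\le12C_0B_{\mathcal P}(n^2).\qquad\square$$

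## C PROOFS FOR REINFORCEMENT LEARNING

### C.1 STABILITY OF THE CHOSEN MODEL

A *phase* starts at a stopping time $t_0$, at which we fix a model $\widehat P$ and a deadline at most $\min\{t_0+L,n+1\}$. Put

$$\psi_t=\min\{1,\lambda e_t(\widehat P)\},\qquad\Delta_t=\Delta(\widehat P(z_t),P_*(z_t)).$$

Let $t_1$ be the first $t\ge t_0$ at which $\psi_t=1$ or the deadline is reached. The steps $t_0\le t<t_1$ are *active*. Conditionally on the past at $t_0$, define

$$S=\mathbb E\sum_{\rm active}\Delta_t,\qquad X=\mathbb E\sum_{\rm active}\xi_t,\qquad q=\Pr[\psi_{t_1}=1].$$

**Lemma C.1.** If $\lambda\ge12\theta L$, then $S\le2X+\psi_{t_0}/3$ and $q\le12X+4\psi_{t_0}$.

*Proof.* The function $\phi$ of Lemma D.2 satisfies $x\le\phi(x)\le2x$ on $[0,1]$. Summing that lemma gives, for every $j\ge0$,

$$\mathbb E\,\psi_{\min\{t_0+j,\,t_1\}}\le2\psi_{t_0}+6S.\tag{C.1}$$

At an active step, $e_t(\widehat P)=\psi_t/\lambda$, so (4.3) gives $\Delta_t\le\xi_t+\psi_t/(12L)$. There are at most $L$ active steps. Hence $S\le X+(2\psi_{t_0}+6S)/12$, which rearranges to the first claim. The second follows from (C.1) with $j=L$. □

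### C.2 A POTENTIAL FOR THE VALUE ERROR

Let $\chi(x)=2x+x^2/2$. On $[-1,1]$ we have $\chi'\in[1,3]$, $\chi\in[-\frac32,\frac52]$ and $\chi(x)\ge2x$.

**Lemma C.2.** Let $W\in[-1,1]$ be fixed. Let $W'\in[-1,1]$ be random, with variance $w$ and mean $W+\gamma-\delta$, where $\gamma\ge0$. Then

$$\gamma+\delta^-+w/2\le\mathbb E\chi(W')-\chi(W)+3\delta^+.\tag{C.2}$$

Suppose also that $\delta\le2\sqrt{2d(\nu+w)}+2d+\epsilon$ for some $d,\nu,\epsilon\ge0$. Then, for all $\eta\in(0,1/2]$,

$$\gamma\le\mathbb E\chi(W')-\chi(W)+\eta\nu+21d/\eta+3\epsilon.\tag{C.3}$$

*Proof.* By convexity,

$$\mathbb E\chi(W')=\chi(\mathbb EW')+w/2\ge\chi(W)+\chi'(W)(\gamma+\delta^--\delta^+)+w/2,$$

which gives (C.2). The AM–GM inequality gives $3\delta^+\le\eta(\nu+w)+18d/\eta+6d+3\epsilon$. Since $\eta\le1/2$, (C.3) follows. □

### C.3 PROOF OF THEOREM 5.1

Treat episode $k$ as a phase with $L=H$, and condition on its start. At step $h$, occurring at time $t$, define

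$$\widehat U=r_h(z_t,\cdot)+V^{\widehat P}_{h+1},\qquad U^*=r_h(z_t,\cdot)+V^*_{h+1},\qquad W_h=(V_h^{\widehat P}-V_h^*)(s_h),$$

$$\gamma_h=V^*_h(s_h)-P_*(z_t)U^*\ge0,\qquad\delta_h=(\widehat P(z_t)-P_*(z_t))\widehat U,\qquad\nu_h=\mathrm{Var}_{P_*(z_t)}(U^*).$$

The action is greedy under $\widehat P$, so $V^{\widehat P}_h(s_h)=\widehat P(z_t)\widehat U$. Therefore $\mathbb E_tW_{h+1}=W_h+\gamma_h-\delta_h$.

Let $w_h$ be the conditional variance of $W_{h+1}$. The function $\widehat U$ takes values in $[0,2]$ and has true variance at most $2(\nu_h+w_h)$. Lemma D.1 with $u=(\widehat U-P_*(z_t)\widehat U)/2$ gives

$$|\delta_h|\le2\sqrt{2\Delta_t(\nu_h+w_h)}+2\Delta_t.$$

So (C.3) applies with $\epsilon=0$.

The regret of the episode is $R_k=\mathbb E\sum_h\gamma_h$. The phase ends early with probability at most $q$. In that case the remaining gaps have conditional expectation at most $1$, and the final value of $\chi$ is at most $5/2$. Otherwise the final value is $\chi(W_{H+1})=0$. Summing (C.3) over the active steps and applying Lemma C.1,

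$$R_k\le\tfrac72q-2W_1+\eta\,\mathbb E\sum_h\nu_h+\frac{21S}\eta\le-2W_1+\eta\,\mathbb E\sum_h\nu_h+\frac{63X+14\psi_{t_0}}\eta.$$

The choice of $\widehat P$ gives

$$W_1\ge\beta\psi_{t_0}-\beta\lambda e_{t_0}(P_*)-1/K.$$

If $\eta\ge7/\beta$, the terms in $\psi_{t_0}$ have a nonpositive sum. Now add up the episodes. Theorem 4.1 gives $\mathbb Ee_{t_0}(P_*)\le1$ and $\mathbb E\sum_kX\le2C_0B$. Also $K\lambda=12C_0Bn/M$. Hence, for all $\eta\in[7/\beta,1/2]$,

$$\mathbb E\,\mathrm{Regret}(K)\le\eta\,\mathbb E\mathrm{Var}^*_K+\frac{126C_0B}\eta+\frac{24C_0\beta nB}M+2.$$

Taking $M=n$ and $\beta=7/\eta$ proves (b).

For (a), take $\eta=\frac12\sqrt{B/(B+\mathbb E\mathrm{Var}^*_K)}$. Since $\mathrm{Var}^*_K\le n$, $B\ge1$ and $n\ge2$, we have $\eta\ge1/(2n)=7/\beta$. Finally $\beta n/M=14$. □

### C.4 PROOF OF PROPOSITION 5.2

(a) The upper bound is Theorem 5.1(a). For the lower bound, turn a context $((s,a),V,v)$ into a task that starts at $s$. At step $1$, allow only $a$, with reward $V(s')$, and $\bot$, with reward $v$. Afterwards allow only $\bot$, with reward $0$. An RL algorithm for these tasks is a bandit algorithm with $\mathrm{Reg}=\mathrm{Regret}(K)$ and $\Lambda=\mathrm{Var}^*_K$. The observation after (3.1) completes the proof.

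(b) Let $H=1$, $\mathcal S=\{s_0,0,1\}$ and $\mathcal A=\{1,\dots,2K\}$. Under model $i$, action $a$ leads from $s_0$ to state $\mathbf 1[a=i]$. States $0$ and $1$ are absorbing. All variances vanish.

Start every episode at $s_0$ and let the reward be the next state. For uniformly random $i$, any learner misses action $i$ in all $K$ episodes with probability at least $1/2$. Its expected regret is at least $K/2$.

In the bandit, act as follows until $i$ is found. Pull with probability $T^{-1/2}$, and otherwise act as if every action at $s_0$ led to $0$. The forced pulls cost at most $\sqrt T$ in expectation. The expected number of contexts at $(s_0,i)$, up to and including the first pull there, is at most $\sqrt T$. Afterwards the model is known. Hence $B_{\mathcal P}(T)\le1+2\sqrt T$, and the inequality $K/2\le C\,B_{\mathcal P}(T)$ requires $T=\Omega(K^2)$. □

### C.5 PROOF OF THEOREM 5.3

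If $12C_0B>n$, any fixed policy satisfies the claim, so assume otherwise. Divide the rewards, gains and biases by $\mathsf{sp}$, so that all lie in $[0,1]$. Run PRICE with $M=n^4$, and take $L=n$ and $\lambda=n^{-2}$. Then $\lambda\ge12\theta L$.

At the start of a phase, choose $\widehat P$ that maximizes $\rho_P$ over $\{P:e_t(P)\le n\}$, to within $1/n$. Follow its greedy policy until $\psi_t=1$ or time runs out, and then start a new phase. If the set is empty, keep one fixed policy for the rest of the run.

Each phase has $\psi_{t_0}\le1/n$, so it contains at least one step. There are therefore at most $n$ phases, and their values of $\psi_{t_0}$ sum to at most $1$. Let $J$ be the number of phases. Every phase but the last ends with $\psi=1$, so Lemma C.1 and Theorem 4.1 give

$$\mathbb E\sum_{\rm active}\Delta_t\le4C_0B+1,\qquad\mathbb EJ\le24C_0B+5.$$

Define

$$\gamma_t=\rho_{P_*}+V^{P_*}(s_t)-r(z_t)-P_*(z_t)V^{P_*}\in[0,2],\qquad\nu_t=\mathrm{Var}_{P_*(z_t)}(V^{P_*}).$$

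Within a phase, $W_t=(V^{\widehat P}-V^{P_*})(s_t)$ satisfies $\mathbb E_tW_{t+1}=W_t+\gamma_t-\delta_t$, where

$$\delta_t=(\widehat P(z_t)-P_*(z_t))V^{\widehat P}+\rho_{P_*}-\rho_{\widehat P}.$$

As in Section C.3, Lemma D.1 shows that (C.3) applies, now with $\epsilon_t=(\rho_{P_*}-\rho_{\widehat P})^+\le1$.

With probability at least $1-1/n$, we have $e_t(P_*)\le n$ for all $t$. On this event every step is active and $\epsilon_t\le1/n$. Hence $\mathbb E\sum_{\rm active}\epsilon_t\le2$, and the inactive steps contribute at most $2$ to $\mathbb E\sum_t\gamma_t$. The potential $\chi$ changes by at most $4$ over a phase. Summing (C.3),

$$\mathbb E\sum_t\gamma_t\le4\,\mathbb EJ+\eta\,\mathbb E\sum_t\nu_t+\frac{21(4C_0B+1)}\eta+8.$$

The bias terms telescope, so the expected regret is at most $\mathbb E\sum_t\gamma_t+1$. Optimize over $\eta\in(0,1/2]$ and undo the scaling. □

### C.6 PROOF OF THEOREM 5.4

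Let $n=KH$ and $M=n^3$. We may assume $D_1,D_2\le n$, since otherwise the bound is trivial. Offers are defined as in Section 4.1.

**Evidence** Call an offer *$f$-priced* if $v=f(x)-1/n$. Let $\psi_\tau(f)$ be the supremum of the probability that some future $f$-priced offer is refused. The supremum is over continuations of $\tau$ to at most $n$ offers, with reward means given by $f$. For any next offer and any reward law with mean $f(x)$,

$$\psi_\tau(f)\ge\mathbb E[Y],\qquad Y=\begin{cases}1&\text{if the offer is $f$-priced and refused,}\\ \psi_{\tau'}(f)&\text{otherwise.}\end{cases}\tag{C.4}$$

Such a refusal costs regret $M/n$, and $n$ offers have $\Lambda\le21n$. The bandit guarantee therefore gives

$$\psi_\varnothing(f)\le\frac nM\big(\sqrt{21nD_1}+D_2\big)\le\frac6n.$$

**Algorithm** At the start of episode $k$, choose $\widehat f$ that maximizes $V^f_1(s_1^k)-2\psi_\tau(f)$ to within $1/K$. Follow its greedy policy. At step $h$, make the $\widehat f$-priced offer at $x_h=(z_h,V^{\widehat f}_{h+1})$. If it is accepted, report the reward $V^{\widehat f}_{h+1}(s_{h+1})$. After the first refusal, make no more offers in this episode.

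The reported rewards have mean $f_*(x_h)$. By (C.4), $\psi_\tau(f_*)$ is a supermartingale, so its expectation is always at most $6/n$.

**Refusals** Condition on the start of an episode, with transcript $\tau$. Let $\delta_h=\widehat f(x_h)-f_*(x_h)$ and $A^\pm=\mathbb E\sum_{\rm accepted}\delta_h^\pm$. Let $q$ be the probability of a refusal in this episode.

Mixing the true reward law with a point mass at $5$ or $-4$, with weight at most $|\delta_h|/4$, produces a law with mean $\widehat f(x_h)$. Inequality (C.4) for $\widehat f$ holds under this law. Since $Y\in[0,1]$, returning to the true law raises $\mathbb EY$ by at most $|\delta_h|/4$ times the acceptance probability. Summing up to the first refusal gives

$$q\le\psi_\tau(\widehat f)+(A^++A^-)/4.$$

**Regret** Define $W_h,\gamma_h,\nu_h,w_h$ as in Section C.3, with $V^{\widehat f}$ in place of $V^{\widehat P}$. The conditional mean of $W_{h+1}$ is $W_h+\gamma'_h-\delta_h$, where $\gamma_h'\ge\gamma_h$ because of the truncation at $1$. Acceptance is decided before $s_{h+1}$ is drawn. We may therefore sum (C.2) over the accepted steps, treating a refusal like the early end of a phase:

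$$R_k+A^-+\tfrac12\mathbb E\sum_{\rm accepted}w_h\le\tfrac72q-2W_1+3A^+.$$

Since $V^{f_*}=V^*$, we have $W_1\ge2\psi_\tau(\widehat f)-2\psi_\tau(f_*)-1/K$. Substituting this and the bound on $q$,

$$R_k+\tfrac12\mathbb E\sum_{\rm accepted}w_h\le4A^++4\psi_\tau(f_*)+2/K.$$

Let $\rho$ be the expected bandit regret over the whole run. An accepted offer has regret at least $\delta_h^+-1/n$, so $\mathbb E\sum_kA^+\le\rho+1$. Hence

$$\mathbb E\,\mathrm{Regret}(K)+\tfrac12\mathbb E\sum_k\sum_{\rm accepted}w_h\le4\rho+30.$$

An accepted offer has variance at most $2\nu_h+2w_h$. It follows that $\mathbb E\Lambda\le2\,\mathbb E\mathrm{Var}^*_K+16\rho+120$. The bandit guarantee now reads

$$\rho\le\sqrt{D_1\big(2\,\mathbb E\mathrm{Var}^*_K+16\rho+120\big)}+D_2.$$

Solving for $\rho$ proves the theorem. □

## D AUXILIARY LEMMAS

The first lemma is a form of the mean–variance inequality of Wang et al. (2024). We include a proof.

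**Lemma D.1.** Let $|u|\le1$ and $d=\Delta(p,q)$. Then $qu^2\le3pu^2+d$ and $|pu-qu|\le2\sqrt{d\,pu^2}+d$.

*Proof.* Put $G=(p+q)u^2$. By Cauchy–Schwarz,

$$(q-p)u^2\le\sqrt{d\,(p+q)u^4}\le(d+G)/2.$$

So $G\le2pu^2+(d+G)/2$, that is, $G\le4pu^2+d$. This is the first claim. Cauchy–Schwarz also gives $|pu-qu|\le\sqrt{dG}$, which implies the second. □

**Lemma D.2.** Fix $P\in\mathcal P$ and $\lambda>0$. Let $\psi_t=\min\{1,\lambda e_t(P)\}$ and $\phi(x)=2x-x^2$. Then, after any history,

$$\mathbb E_t\,\phi(\psi_{t+1})\le\phi(\psi_t)+6\,\Delta(P(z_t),P_*(z_t)).$$

*Proof.* Let $u=\psi_{t+1}-\psi_t\in[-1,1]$. By (4.2) and Jensen's inequality, $\mathbb E_t^Pu\le0$.

The variable $u$ depends on $y_t$, on the coin of PRICE, and on the round of acceptance, if any. The last two are independent of $y_t$ and have the same law under every model. So the joint laws under $P$ and $P_*$ have triangular discrimination $d=\Delta(P(z_t),P_*(z_t))$.

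With $w=\mathbb E_tu^2$, Lemma D.1 gives $\mathbb E_tu\le2\sqrt{dw}+d$. Therefore

$$\mathbb E_t\phi(\psi_{t+1})-\phi(\psi_t)=2(1-\psi_t)\,\mathbb E_tu-w\le4\sqrt{dw}+2d-w\le6d.\qquad\square$$
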